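# How Far from a Tie Can Product Decoding of ECOC Fail? Exact Worst-Case Margins for Hadamard and Equidistant Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Hadamard code, the **product decoder** of Error-Correcting Output Codes (ECOC) can miss the Bayes-optimal (MAP) class even when every binary classifier is exact. Kumoi (2026) proved this and asked for the largest **MAP margin**, the gap between the two largest posteriors, at which a miss is possible. Numerical search in that paper found no margin above $0.025$.

We answer the question. The worst-case margin is exactly $0.024703\ldots$ for every **Sylvester Hadamard code** with $M\ge16$ classes, and $0.017175\ldots$ for $M=8$. Over **all Hadamard codes** its supremum is $0.037996\ldots$, and a code of order $32$ already exceeds $0.025$. Over **all equidistant codes** its supremum is $0.08219\ldots$. On the codes that approach this last value, the MAP class is ranked last although every other posterior tends to zero.

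Two consequences follow. The error rate of noiseless product decoding exceeds the Bayes rate by at most $3.81$ points on a Hadamard code and $8.22$ points on an equidistant code, and both bounds are tight to within $0.02$ points. Under Gaussian noise in the log-odds, the worst-case margin is the exact threshold above which a miss is guaranteed to be exponentially unlikely in the code distance.

## 1 Introduction

In ECOC, each column of a binary code matrix splits the $M$ classes in two and is learned by one binary classifier (Dietterich & Bakiri, 1995; Allwein et al., 2000). The **sum decoder** scores a class by adding the probabilities of its bits, and the **product decoder** by multiplying them.

Suppose the classifiers are exact. Then the sum decoder reproduces the posterior order precisely on equidistant codes (James & Hastie, 1998). The product decoder does so precisely on unions of $n$-vs-Rest codes (Kumoi, 2026). This excludes the Hadamard codes with $M\ge8$, which are attractive because they are short and have large distance. All the failures that Kumoi observed on them occurred when the two leading posteriors were close. How close must they be? We prove the following.

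> *With exact classifiers, the product decoder returns the MAP class whenever the MAP margin exceeds $0.024703\ldots$ on a Sylvester Hadamard code, $0.037996\ldots$ on any Hadamard code, and $0.08219\ldots$ on any equidistant code. None of the three numbers can be lowered.*

### 1.1 Contributions

A comparison of two classes is decided by the votes of the columns that separate them. On an equidistant code the posteriors of the two classes fix the mean vote and bound the largest vote. We bound $\operatorname{artanh}$ by a polynomial on the range of the votes. Each code family then controls one more moment than the last.

First, the mean alone gives the constant for equidistant codes (Theorem 1). Codes built from block designs show that it is sharp.

Second, orthogonality controls the second moment and gives the constant for Hadamard codes (Theorem 2). The moment bound by itself is slightly too large, and a parity argument closes the gap. The extremal configuration is a Hadamard matrix of order $12$ with one row negated. We also determine the worst excess risk over Hadamard codes to within $10^{-4}$ (Theorem 3).

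Third, for the Sylvester type the third moment is bounded by a weighted count of additive triples in $\mathbb F_2^r$. A stability lemma for subgroups gives the exact margin for every $M\ge16$, and a direct computation handles $M=8$ (Theorem 4).

### 1.2 Relation to prior work

**Reversals on Hadamard codes (Kumoi).** Kumoi (2026) introduced the vote decomposition that we use. Theorem 2 of that paper shows that, on Sylvester codes, the MAP class can lose to a class whose posterior is smaller by any amount below $\bar\delta\approx0.018175$. For the MAP margin, the paper reports the value $0.0166$ from that construction and values in $[0.017,0.025]$ from local search with $M\le64$. It proves no upper bound and lists the exact value as its first open problem on reversal margins. Theorems 2 and 4 settle this question.

**Guarantees under estimation error (Langford and Beygelzimer; Kumoi et al.).** Langford & Beygelzimer (2005) bound the regret of Hadamard output codes under $L_1$ decoding, that is, for the sum decoder. For the product decoder with Gaussian noise in the log-odds, Kumoi et al. (2026) prove exponential error bounds. Their Corollary 1 covers $n$-vs-Rest codes at every positive margin. Their Proposition 5 covers general codes when the largest posterior, together with a sum of smallest posteriors, exceeds $1/2$. Our Corollary 1 gives the sharp condition on the margin alone for equidistant codes.

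**Tools from elsewhere.** Bounding a mean by an interpolating polynomial is the classical method of Bennett (1962) and of Chebyshev systems (Karlin & Studden, 1966). Lemma 4 is a weighted form, with explicit constants, of the familiar principle that an almost closed set is near a subgroup (Fournier, 1977; compare Blum et al., 1993). Extremal counts of additive triples in unweighted sets are studied by Samotij & Sudakov (2016). Our examples use the standard designs of a $2$-transitive group and the generalized Kronecker product of Hadamard matrices (see Diţă, 2004).

Section 2 defines the margin and the constants, and Section 3 gives the polynomial bound. Sections 4–6 treat the three code families. Section 7 discusses noise and what remains open, and Section 8 concludes. The appendix contains the one-variable estimates and the case $M=8$.

## 2 Preliminaries

### 2.1 The decoder and its worst-case margin

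Let $C\in\{0,1\}^{M\times n}$, $M\ge3$, have distinct rows, no constant column, and no two equal or complementary columns. The code is **equidistant** if any two rows are at the same Hamming distance $d$. A **Hadamard code** is a normalized Hadamard matrix of order $M$ with its constant column removed, so $n=M-1$ and $d=M/2$.

Write $h_{kj}=2c_{kj}-1$. The **Sylvester** code has classes $k\in\mathbb F_2^r$, columns $j\in\mathbb F_2^r\setminus\{0\}$, and $h_{kj}=\chi_k(j):=(-1)^{k\cdot j}$.

Let $\pi$ be a posterior vector with positive entries. In the noiseless setting the classifiers output $p=C^\top\pi$. Put $A=\operatorname{artanh}$ and $f_j=2p_j-1=\sum_k\pi_kh_{kj}$. The product decoder maximizes

$$L_k=\sum_j\bigl[c_{kj}\ln p_j+(1-c_{kj})\ln(1-p_j)\bigr]=\text{const}+\sum_jh_{kj}A(f_j),\tag{1}$$

where the constant does not depend on $k$.

**Definition 1 (Worst-case margin and excess risk).**

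$$\Gamma(C)=\sup\Bigl\{\pi_m-\max_{k\ne m}\pi_k:\ L_{m'}\ge L_m\text{ for some }m'\ne m\Bigr\},$$

$$R(C)=\sup\Bigl\{\pi_m-\pi_{m'}:\ L_{m'}=\max_kL_k\Bigr\}.$$

Both suprema run over $\pi$ and the classes involved.

Thus $\Gamma(C)$ is the worst MAP margin at which the decoder can miss, and $0\le\Gamma(C)\le R(C)$. For any data distribution with positive posteriors, the error rate of the decoder is at most the Bayes rate plus $R(C)$. Constant posteriors show that no smaller number will do. Our lower bounds all come from strict inequalities $L_{m'}>L_m$, so the treatment of ties does not matter.

### 2.2 The constants

Let $y_S$ and $y_H$ be the roots in $(0,1)$ of

$$(1-y)^8=y(1+y)^7\qquad\text{and}\qquad 3125(1-y)^6=y(6+5y)^5,\tag{2}$$

respectively. Each is unique, since the left side decreases and the right side increases. Numerically, $y_S\approx0.133069$ and $y_H\approx0.118163$. Set

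$$\gamma_S=\frac{9y_S-1}{8},\qquad \gamma_H=\frac{12y_H-1}{11}.$$

Let $\gamma_8$ be the positive root of $56\delta^3+12\delta^2+58\delta=1$.

Finally, let $\varepsilon(u)=u-(1-u^2)A(u)$. Since $\varepsilon'(u)=2uA(u)$, this function increases on $(0,1)$, and $0<\varepsilon(u)<u$ there. Let $u_E\approx0.48913$ solve

$$(1-u^2)\,A\bigl(1-2\varepsilon(u)\bigr)=1-\varepsilon(u),\tag{3}$$

and set $\gamma_E=\varepsilon(u_E)$. Section 3 shows that the solution is unique.

**Table 1.** Suprema over each code family.

| Family | Margin $\Gamma$ | Excess risk $R$ | Theorems |
|---|---|---|---|
| Sylvester, $M=8$ | $\gamma_8\approx0.017175$ | in $[\gamma_8,\gamma_H+10^{-4}]$ | 3, 4 |
| Sylvester, each $M\ge16$ | $\gamma_S\approx0.024703$ | in $[\gamma_S,\gamma_H+10^{-4}]$ | 3, 4 |
| All Hadamard codes | $\gamma_H\approx0.037996$ | in $[\gamma_H,\gamma_H+10^{-4}]$ | 2, 3 |
| All equidistant codes | $\gamma_E\approx0.08219$ | $\gamma_E$ | 1 |

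## 3 Bounding a Comparison by Moments of the Votes

Let $C$ be equidistant, and fix a class $m$ and a rival $m'$. Complementing columns changes no score, so we may assume $h_{m'j}=1$ for all $j$. Let $T$ be the set of $d$ columns with $h_{mj}=-1$, and let $\langle\cdot\rangle$ denote the average over $T$. Throughout, we write

$$y=\pi_m,\qquad x=\pi_{m'},\qquad X=1-y,\qquad t=1-2y,\qquad g_j=\sum_{k\ne m}\pi_kh_{kj}.$$

The **vote** of column $j\in T$ for the rival is $z_j=f_j=g_j-y$. Every other class $k$ is equally far from $m$ and $m'$, so $\langle h_k\rangle=0$. With Eq. (1) this gives

$$L_{m'}-L_m=2d\,\langle A(z)\rangle,\qquad \langle g\rangle=x,\qquad 2x-1\le z_j\le t.\tag{4}$$

The two identities are the vote decomposition of Kumoi (2026), with the votes counted for $m'$.

By Eq. (4), $L_{m'}-L_m$ extends continuously to all posteriors with $x,y>0$. We may therefore give zero mass to other classes in an example, because a strict reversal survives a small perturbation.

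For $-1<a<b<1$, define

$$\kappa(a,b)=\frac{A(b)-A(a)-A'(a)(b-a)}{(b-a)^2}.$$

**Lemma 1 (Polynomial bound).** The function $\kappa$ is strictly increasing in each argument. For $-1<z\le b$, with $w=z-a$ and $W=b-a$,

$$A(z)\le A(a)+A'(a)\,w+\kappa(a,b)\,w^2-\tfrac13w^2(W-w).\tag{5}$$

*Proof.* We have $A'''(z)=(2+6z^2)/(1-z^2)^3\ge2$. Monotonicity follows from
$$\kappa(a,b)=\int_0^1(1-s)\,A''\bigl((1-s)a+sb\bigr)\,ds.$$
The first three terms on the right of (5) form the quadratic that is tangent to $A$ at $a$ and meets $A$ at $b$. By Hermite's remainder formula, $A(z)$ minus this quadratic equals $\frac16A'''(\xi)\,w^2(w-W)$ for some $\xi\in(-1,1)$. Since $w\le W$, the bound follows. ∎

The last term of (5) is nonpositive, so it may be dropped in whole or in part.

The tangent to $A$ at $-u$ is $z\mapsto(z+\varepsilon(u))/(1-u^2)$. Hence Eq. (3) says that $\kappa(-u,1-2\varepsilon(u))=0$. This expression is strictly decreasing in $u$ and changes sign between $0.489$ and $0.490$, so $u_E$ is well defined.

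**Lemma 2 (Tangent bound).** Suppose $L_{m'}\ge L_m$. If $0<u<1$, $t\le b$ and $\kappa(-u,b)\le0$, then $y-x\le\varepsilon(u)$. In particular:

1. if $y-x>0.0246$, then $y<1/5$;
2. if $y-x>0.037$, then $y<1/6$.

*Proof.* By Lemma 1, $A$ lies below its tangent at $-u$ on $(-1,b]$. Averaging over the votes gives
$$0\le\langle A(z)\rangle\le\frac{x-y+\varepsilon(u)}{1-u^2}.$$
For the first special case, use $\kappa(-0.33,3/5)<0$ and $\varepsilon(0.33)<0.0246$. For the second, use $\kappa(-3/8,2/3)<0$ and $\varepsilon(3/8)<0.037$. These and later numerical values are listed in Appendix A. ∎

## 4 Equidistant Codes: The Mean Vote Suffices

**Theorem 1 (Equidistant codes).** On every equidistant code, $\pi_m-\pi_{m'}>\gamma_E$ implies $L_m>L_{m'}$.

Conversely, fix $0<y<\gamma_E$. For every sufficiently large prime $N$ there is an equidistant code with $N+1$ classes and a class $m$ with the following property. If $\pi_m=y$ and every other class has posterior $(1-y)/N$, then $m$ has the strictly lowest product score.

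Hence $\sup\Gamma(C)=\sup R(C)=\gamma_E$ over equidistant codes.

*Proof.* (Upper bound) If $y-x>\gamma_E$, then $t<1-2\gamma_E$. Lemma 2 with $u=u_E$ and $b=1-2\gamma_E$ rules out $L_{m'}\ge L_m$.

(Construction) Put
$$\theta=\frac{1-u_E}{2(1-\gamma_E)}\approx0.278,\qquad s=\lfloor\theta N\rfloor.$$
The classes are $m$ and the elements of $\mathbb F_N$. The affine group of $\mathbb F_N$ has order $N(N-1)$ and is sharply $2$-transitive. Call an orbit of subsets *regular* if it has $N(N-1)$ members. In a regular orbit of $i$-subsets, each point lies in $i(N-1)$ members, and each pair of points is separated by $2i(N-i)$ members.

For large $N$ there are more than $N^2$ regular orbits for each of $i=7$ and $i=s$. To see this, note that a nontrivial translation fixes no such subset. Any other nonidentity map has exactly one fixed point, so it fixes at most $2^{(N+1)/2}$ subsets, and $O(N^3)$ subsets of size $7$. Summed over the group, these counts are negligible beside $\binom Ns\ge2^{0.8N}$ and $\binom N7$, respectively.

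Choose $n_1=s(N+1-2s)$ regular orbits of $7$-subsets and add $m$ to each of their members. Choose $n_2=(N-7)(N-15)$ regular orbits of $s$-subsets. The columns of the code are the indicators of all these sets. They are distinct and have fewer than half of their entries equal to $1$, so no two are complementary. For distinct $k,l\in\mathbb F_N$,

$$d(k,l)=14n_1(N-7)+2n_2s(N-s),\qquad d(k,m)=(N-1)\bigl[n_1(N-7)+n_2s\bigr].$$

Thus $d(k,m)-d(k,l)=n_1(N-7)(N-15)-n_2s(N+1-2s)=0$, and the code is equidistant.

Let $x=(1-y)/N$. Every rival of $m$ receives the votes $1-2y-14x$ and $2sx-1$, in the ratio $(N+1-2s):(N-15)$. As $N\to\infty$,

$$\langle A(z)\rangle\longrightarrow\frac{(1-2\theta)\,A(1-2y)+A\bigl(2\theta(1-y)-1\bigr)}{2-2\theta}.\tag{6}$$

At $y=\gamma_E$ the limiting votes are $1-2\gamma_E$ and $-u_E$, and their weighted mean is $-\gamma_E$. At both votes $A$ agrees with its tangent at $-u_E$, and this tangent vanishes at $-\gamma_E$. So the limit (6) is zero at $y=\gamma_E$. It is strictly decreasing in $y$, and hence positive for $y<\gamma_E$. For large $N$, every rival therefore beats $m$, while the MAP margin $y-x$ tends to $y$. ∎

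These codes have large distance: $d/n$ tends to $2\theta(1-\theta)/(1+\theta-2\theta^2)\approx0.358$.

## 5 Hadamard Codes: Orthogonality and Parity

**Theorem 2 (Hadamard codes).** Every equidistant code with $d\ge n/2$, and in particular every Hadamard code, has $\Gamma(C)\le\gamma_H$. Equality holds for an equidistant code with $M=n=12$ and $d=6$. There are Hadamard codes of orders $12\cdot2^i$ whose worst-case margins tend to $\gamma_H$.

### 5.1 The construction

Let $H$ be a normalized Hadamard matrix of order $q\ge4$. Obtain $H'$ by negating one row $m$ other than the first. Let $B$ be a normalized Hadamard matrix of order $N$. Form the block matrix whose $(i,j)$ block is $B_{ij}H_j$, where $H_1=H$ and $H_j=H'$ for $j\ge2$.

Rows $(i,k)$ and $(i',k')$ have inner product $q\,\mathbf 1[k=k']\sum_jB_{ij}B_{i'j}$. The first row and the first column consist of ones. So this is a normalized Hadamard matrix of order $qN$.

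In the first block row, give mass $y$ to class $m$ and mass $x=(1-y)/(q-1)$ to each other class. Take any of the latter as the rival. Each block contains $q/2$ columns of $T$, and all columns of $H$ but the first are balanced. The votes are therefore as follows.

- In the block $H$, all $q/2$ votes equal $x-y$.
- In a block $H'$, the first column votes $1-2y$, and the other $q/2-1$ votes equal $-(x+y)$.

Hence

$$\tfrac12(L_{m'}-L_m)=(N-1)\Bigl[A(1-2y)-\bigl(\tfrac q2-1\bigr)A(x+y)\Bigr]-\tfrac q2A(y-x).\tag{7}$$

For $q=12$ the MAP margin is $(12y-1)/11$, and the bracket equals
$$\tfrac12\ln\frac{3125(1-y)^6}{y(6+5y)^5}.$$
This is positive for $y<y_H$. Thus the $12\times12$ code given by $H'$ has $\Gamma\ge\gamma_H$. Taking $N=2^i$ large in (7) gives Hadamard codes that miss at any prescribed margin in $(0,\gamma_H)$.

**Remark 1 (A small example beyond $0.025$).** Take $q=8$, $N=4$, $y=0.1488$ and $x=0.1216$. The right side of (7) is $0.1204\ldots-0.1088\ldots>0$. So a Hadamard code of order $32$ misses the MAP class at margin $0.0272$.

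### 5.2 The upper bound

Let $C$ be equidistant with $n\le2d$. For the analysis only, append $2d-n$ columns of ones. The rows $h_k$ are then orthogonal. Let $S$ be the set of $d$ columns outside $T$, with average $\langle\cdot\rangle_S$. Orthogonality gives

$$\langle g\rangle_S=x,\qquad \langle g^2\rangle+\langle g^2\rangle_S=2\sum_{k\ne m}\pi_k^2.\tag{8}$$

The next lemma makes quantitative the fact that an even number of signs cannot sum to $1$.

**Lemma 3 (Parity).** Let finitely many $\rho_k\in[0,1]$ have sum $K$, and let $\sigma_k\in\{\pm1\}$. Then

$$2\sum_k\rho_k(1-\rho_k)+\Bigl(\sum_k\rho_k\sigma_k-1\Bigr)^2\ge\tfrac12(K-11)(13-K).$$

*Proof.* We may assume $11<K<13$. With $c=\min(K-11,13-K)$, the right side is $c(2-c)/2\le\min(c,\frac12)$.

Round each $\rho_k$ to the nearer of $0$ and $1$, and let $J$ be the number of ones. The total rounding error $E=\sum_k\min(\rho_k,1-\rho_k)$ is at most $2\sum_k\rho_k(1-\rho_k)$.

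If $J$ is odd, then $E\ge|K-J|\ge c$. If $J$ is even, then $\sum_k\rho_k\sigma_k$ is within $E$ of an even integer. The left side is then at least $E+\max(1-E,0)^2\ge\frac34$. ∎

*Proof of the upper bound in Theorem 2.* Suppose that $m$ has MAP margin greater than $\delta=\gamma_H$ and that $L_{m'}\ge L_m$. Put $v=y-\delta$, so that $\pi_k<v$ for all $k\ne m$. Put also

$$u=y+v,\qquad w=z+u=g+v,\qquad W=t+u=X+v=1-\delta.$$

Lemma 2 gives $y<1/6$, so $u<0.3$ and $t>2/3$. Hence $\kappa:=\kappa(-u,t)\ge\kappa(-0.3,2/3)>0.055$, and $W\kappa>0.05$.

**Step 1 (moments).** We have $\langle w\rangle=x+v<2v$. By Eq. (8),
$$\langle(g+v)^2\rangle+\langle(g-v)^2\rangle_S=2\sum_{k\ne m}\pi_k^2+2v^2.$$
Therefore

$$\langle w^2\rangle=2vW-P,\qquad P:=2\sum_{k\ne m}\pi_k(v-\pi_k)+\langle(g-v)^2\rangle_S\ge0.$$

Let $s=y_H-y$ and $v_H=y_H-\gamma_H>0.08$. Then $X-11v=12s$ and $13v-X=2v_H-14s$. Applying Lemma 3 with $\rho_k=\pi_k/v$ in each column of $S$ gives

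$$P\ge\tfrac12(X-11v)(13v-X)=84\,s\,(v_H/7-s).\tag{9}$$

**Step 2 (reduction to one variable).** Average (5) with $a=-u$ and $b=t$, dropping its last term. Since $A'(u)+\kappa W=(A(t)+A(u))/W$ and $W-2v=1-u$, we obtain

$$0\le W\langle A(z)\rangle<G_\delta(y)-W\kappa P,\tag{10}$$

where

$$G_\delta(y)=(y-\delta)\ln\frac{1-y}{y}-\varphi(2y-\delta),\qquad \varphi(u)=(1-u)A(u).$$

**Step 3 (comparison).** Appendix A shows that, for $\gamma_H<y<1/6$,

$$G_{\gamma_H}(y)\le\begin{cases}0,&s\le0,\\ 0.027s-2.5s^2,&s>0.\end{cases}\tag{11}$$

If $s\le0$ or $s\ge0.011$, then $G_{\gamma_H}(y)\le0$, contradicting (10). If $0<s<0.011$, then (9) and $v_H/7>0.011$ give

$$W\kappa P\ge4.2\,s(0.011-s)\ge2.5\,s(0.011-s)\ge G_{\gamma_H}(y).$$

This also contradicts (10). ∎

### 5.3 How much accuracy can be lost?

A bound on $\Gamma$ does not bound $R$. The two leading posteriors could be tied while the decoder picks a much less likely third class. To exclude this, we use the fact that the decoded class beats every class.

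**Theorem 3 (Excess risk).** Every equidistant code with $d\ge n/2$ has $R(C)\le\gamma_H+10^{-4}<0.0381$.

*Proof.* Let $m'$ maximize the score, and suppose $\delta:=y-x>\gamma_H+10^{-4}$. Put $u=x+y$ and $W=t+u$. As above, $y<1/6$, $u<0.3$ and $\kappa(-u,t)>0$.

Sum the inequalities $L_{m'}-L_k\ge0$ over $k\ne m$, with weights $\pi_k$. By Eq. (1), the coefficient of $A(f_j)$ is $X-g_j$. This equals $t-z_j$ on $T$ and $1-f_j$ on $S$. Setting $\varphi(1)=0$ for the appended columns, we get
$$\langle(t-z)A(z)\rangle+\langle\varphi(f)\rangle_S\ge0.$$
The function $\varphi$ is continuous and concave on $(-1,1]$, because $\varphi''(f)=-2/((1-f)(1+f)^2)$. Also $\langle f\rangle_S=u$ and $\langle t-z\rangle=1-u$. Jensen's inequality therefore gives

$$\bigl\langle(t-z)\bigl(A(z)+A(u)\bigr)\bigr\rangle\ge0.\tag{12}$$

Let $\Lambda$ be the affine function that agrees with $A$ at $-u$ and $t$. Write $A[a,b]$ for the slope of the chord of $A$ between $a$ and $b$, with $A[a,a]=A'(a)$. Put $\psi(z)=A[z,t]/A[-u,z]$. Then

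$$W\bigl(\Lambda(z)-A(z)\bigr)=(t-z)\bigl(A(z)+A(u)\bigr)\bigl(\psi(z)-1\bigr).\tag{13}$$

The function $\psi$ is increasing. Indeed, write $z=\tanh\zeta$, $-u=\tanh\alpha$ and $t=\tanh\tau$. Then $\psi$ is a positive constant times $\omega(\zeta-\alpha)/\omega(\zeta-\tau)$, where $\omega(s)=\sinh(s)/s$. This ratio increases because $\alpha<\tau$ and $(\ln\omega)''=s^{-2}-\sinh^{-2}s>0$.

Since $A(z)+A(u)$ has the sign of $z+u$, replacing $\psi(z)$ by $\psi(-u)$ cannot increase the right side of (13). Moreover $\psi(-u)>1$, because $\kappa(-u,t)>0$. Averaging and using (12), we find

$$0\le\langle A(z)\rangle\le\langle\Lambda(z)\rangle=\Lambda(x-y)=G_\delta(y)/W.$$

On the other hand,
$$\partial_\delta G_\delta(y)=-\ln\frac{1-y}{y}+\varphi'(2y-\delta),$$
and $\varphi'\le1$ on $[0,1)$. This derivative is negative for $y<1/6$, and it is below $-1$ for $y<y_H$.

If $y\ge y_H$, then (11) gives $G_\delta(y)<0$. If $y<y_H$, then (11) gives $G_{\gamma_H}(y)\le0.027^2/10<10^{-4}$, and again $G_\delta(y)<0$. Both cases are contradictions. ∎

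## 6 Sylvester Codes: A Subgroup of Order Eight Is Extremal

**Theorem 4 (Sylvester codes).** The Sylvester code has $\Gamma(C)=\gamma_S$ for every $M=2^r\ge16$, and $\Gamma(C)=\gamma_8$ for $M=8$.

The case $M=8$ is proved in Appendix B. Here we assume $M\ge16$. The normalization $h_{m'}\equiv1$ only translates the class labels, so we take $m'=0$. By orthogonality of characters,

$$\langle\chi_k\rangle=\mathbf 1[k=0]-\mathbf 1[k=m].\tag{14}$$

### 6.1 The construction

Choose a subgroup $U$ of order $8$ and a class $m\notin U$. Give mass $y$ to $m$, and spread the rest uniformly over $U$. Then $g_j$ is $X$ on the annihilator of $U$ and $0$ elsewhere. Since $\langle g\rangle=X/8$, one eighth of the votes equal $1-2y$ and the others equal $-y$. Thus

$$\langle A(z)\rangle=\frac1{16}\ln\frac{(1-y)^8}{y(1+y)^7}.$$

This is positive for $y<y_S$, and the MAP margin is $(9y-1)/8$. Hence $\Gamma(C)\ge\gamma_S$.

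**Remark 2 (The values found by local search).** In any Hadamard code, one may spread the mass $1-y$ uniformly over the $K=M/2$ classes that one column separates from $m$. By orthogonality of the columns, one vote is $1-2y$ and the other $K-1$ votes are $-y$. A reversal occurs when $(1-y)^K>y(1+y)^{K-1}$. For $M=12,20,28$ the resulting margins approach about $0.0229$, $0.02499$ and $0.0241$. This is consistent with the range reported by Kumoi (2026).

### 6.2 The upper bound

The second moment alone would permit a slightly larger margin, as if $\mathbb F_2^r$ had a subgroup of order $9$ or $10$. The following lemma measures the cost of imitating one.

**Lemma 4 (Stability of subgroups).** Let $\rho:\mathbb F_2^r\to[0,1]$ have sum $K\in[8,12]$, and let
$$\Delta=\sum_{a,b}\rho(a)\rho(b)\bigl(1-\rho(a+b)\bigr).$$
Then $\Delta\ge\frac9{32}K(K-8)$.

*Proof.* Since $K-8\le K/3$, we may assume $\Delta<3K^2/32$. Define
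$$e(a)=\sum_b\rho(b)\bigl(1-\rho(a+b)\bigr)\in[0,K].$$
Then

$$\sum_a\rho(a)e(a)=\Delta,\qquad \sum_a\bigl(K-e(a)\bigr)=K^2.\tag{15}$$

The inequality $\alpha(1-\gamma)\le\alpha(1-\beta)+\beta(1-\gamma)$ holds on $[0,1]^3$. Applied to $\rho(b),\rho(a+b),\rho(a+a'+b)$ and summed over $b$, it gives $e(a+a')\le e(a)+e(a')$.

Next, splitting $1=(1-\rho(b+c))+\rho(b+c)$ and dropping factors gives

$$\rho(b)\rho(a+b)\,\rho(c)\bigl(1-\rho(a+c)\bigr)\le\rho(b)\rho(c)\bigl(1-\rho(b+c)\bigr)+\rho(b+c)\rho(a+b)\bigl(1-\rho(a+c)\bigr).$$

Sum over $b$ and $c$. Because $(b+c)+(a+b)=a+c$, each term on the right sums to $\Delta$. Hence
$$\bigl(K-e(a)\bigr)e(a)\le2\Delta<3K^2/16.$$
So every $a$ has either $e(a)<K/4$ or $e(a)>3K/4$.

Let $U=\{a:e(a)<K/4\}$. By the first identity in (15), $U$ is nonempty. By subadditivity and the dichotomy just proved, it is closed under addition. So $U$ is a subgroup. The second identity in (15) gives $|U|<4K/3\le16$, and therefore $|U|\le8$. Finally,

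$$\Delta\ge\frac{3K}4\sum_{a\notin U}\rho(a)\ge\frac{3K}4(K-8).\qquad∎$$

*Proof of the upper bound in Theorem 4.* Suppose that $m$ has MAP margin greater than $\gamma_S$ and that $L_0\ge L_m$. By Lemma 2, $y<1/5$. Hence $\kappa:=\kappa(-y,t)\ge\kappa(-1/5,3/5)>0$.

Put $v=y-\gamma_S$ and $K=X/v$. Let $\rho(k)=\pi_k/v<1$ for $k\ne m$, let $\rho(m)=0$, and define $\Delta\ge0$ as in Lemma 4.

**Step 1 (moments).** Expand the powers of $g$ and apply (14). The terms whose indices sum to $m$ are nonpositive and may be discarded. This gives

$$\langle g\rangle<v,\qquad \langle g^2\rangle\le\sum_{k\ne m}\pi_k^2\le vX,$$

$$\langle g^3\rangle\le v^3\sum_{a,b}\rho(a)\rho(b)\rho(a+b)=vX^2-v^3\Delta.$$

**Step 2 (reduction to one variable).** Let $0\le\eta\le\min(1/3,\kappa/X)$. Lemma 1 with $a=-y$ and $b=t$ gives

$$A(z)\le-A(y)+A'(y)\,g+(\kappa-\eta X)\,g^2+\eta\,g^3.$$

The coefficient of $g$ is positive, and those of $g^2$ and $g^3$ are nonnegative. Also $A'(y)+\kappa X=\frac1{2X}\ln\frac{1+y}y$. Averaging yields

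$$0\le2X\langle A(z)\rangle<F(y)-2\eta Xv^3\Delta,\tag{16}$$

where

$$F(y)=(y-\gamma_S)\ln\frac{1+y}{y}-(1-y)\ln\frac{1+y}{1-y}.$$

**Step 3 (comparison).** Appendix A shows that, for $0<y<1/5$,

$$F(y)\le\begin{cases}0.075\,(y_S-y),&0.1\le y\le y_S,\\ 0,&\text{otherwise.}\end{cases}\tag{17}$$

Outside $[0.1,y_S]$, taking $\eta=0$ contradicts (16).

Inside this interval, $8\le K\le12$ and $\kappa\ge\kappa(-0.134,0.732)>0.24>X/4$. So we may take $\eta=1/4$. Since $X-8v=9(y_S-y)$, Lemma 4 gives

$$2\eta Xv^3\Delta\ge\tfrac9{64}\,vX^2(X-8v)=\tfrac{81}{64}\,vX^2\,(y_S-y).$$

The factor $vX^2$ has derivative $X(X-2v)>0$ in $y$, so it is at least $0.075\cdot0.81$. The right side is therefore at least $0.076\,(y_S-y)\ge F(y)$. This contradicts (16). ∎

## 7 Discussion

### 7.1 When can the product decoder be trusted?

Above the worst-case margin, the MAP class wins by an amount proportional to the code distance. The noiseless constants therefore also govern the noise model of Kumoi et al. (2026).

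**Corollary 1 (Threshold under noise).** Let $C$ be equidistant, and let $m$ have MAP margin $\lambda>\Gamma(C)$. Then $L_m-L_k\ge2d(\lambda-\Gamma(C))$ for every $k\ne m$. If independent $\mathcal N(0,\sigma^2)$ noise is added to the log-odds of each column, the product decoder misses $m$ with probability at most

$$(M-1)\exp\bigl(-2d\,(\lambda-\Gamma(C))^2/\sigma^2\bigr).$$

For $0\le\lambda<\Gamma(C)$, some posterior with margin greater than $\lambda$ is missed with probability at least $1/2$ for every $\sigma>0$.

*Proof.* Move mass $s<(\lambda-\Gamma(C))/2$ from $m$ to $k$. The margin stays above $\Gamma(C)$, so $L_m>L_k$ after the move. The move raises each of the $d$ votes for $k$ by $2s$, and $A'\ge1$. By Eq. (4), $L_m-L_k>4ds$ before the move. Letting $s$ increase to its bound proves the first claim.

The noise adds a centered Gaussian of variance $d\sigma^2$ to $L_m-L_k$. The Gaussian tail bound and a union bound give the second claim. For the last claim, choose a posterior with margin greater than $\lambda$ and $L_k\ge L_m$ for some $k\ne m$. ∎

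For example, on every Hadamard code a margin of $0.04$ makes the probability of a miss exponentially small in $M$ at any fixed noise level. A margin of $0.03$ is enough for the Sylvester type, but not for the codes of Section 5.1 with $q=12$ and large $N$.

### 7.2 Limitations and future work

The margins in Table 1 are exact, but the excess risk is determined exactly only over all equidistant codes. We do not know whether its supremum over Hadamard codes equals $\gamma_H$, or whether it equals $\gamma_S$ for Sylvester codes with $M\ge16$. The codes in Theorem 1 have on the order of $M^4$ columns, and we have not tried to shorten them. The worst margin at relative distances between $0.358$ and $1/2$ is also open.

## 8 Conclusion

With exact classifiers and an equidistant code, the product decoder can fail only when the MAP margin is below an absolute constant. The best constants are $\gamma_S$ for Sylvester codes, $\gamma_H$ for Hadamard codes, and $\gamma_E$ for equidistant codes. The numerically observed ceiling of $0.025$ holds for the Sylvester type and fails for Hadamard codes in general.

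## References

E. L. Allwein, R. E. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47:549–595, 1993.

T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

P. Diţă. Some results on the parametrization of complex Hadamard matrices. *Journal of Physics A*, 37:5355–5374, 2004.

J. J. F. Fournier. Sharpness in Young's inequality for convolution. *Pacific Journal of Mathematics*, 72:383–397, 1977.

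G. James and T. Hastie. The error coding method and PICTs. *Journal of Computational and Graphical Statistics*, 7:377–387, 1998.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

G. Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the $n$-vs-Rest codes. arXiv:2611.33044, 2026.

G. Kumoi, H. Yagi, M. Kobayashi, and S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

J. Langford and A. Beygelzimer. Sensitive error correcting output codes. In *Proceedings of COLT*, 2005.

W. Samotij and B. Sudakov. The number of additive triples in subsets of abelian groups. *Mathematical Proceedings of the Cambridge Philosophical Society*, 160, 2016. arXiv:1507.03764.

## A One-Variable Estimates

Sign changes in Eq. (2) give $0.13306<y_S<0.13308$ and $0.11816<y_H<0.11817$. Table 2 lists the evaluations used in the upper bounds. Each is the value of an elementary function at a single point.

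**Table 2.** Numerical values, rounded.

| Quantity | Value | Quantity | Value |
|---|---|---|---|
| $\kappa(-0.33,3/5)$ | $-0.0089$ | $\varepsilon(0.33)$ | $0.02451$ |
| $\kappa(-3/8,2/3)$ | $-0.0121$ | $\varepsilon(3/8)$ | $0.03621$ |
| $\kappa(-1/5,3/5)$ | $0.0977$ | $G'_{\gamma_H}(y_H)$ | $-0.0264$ |
| $\kappa(-0.3,2/3)$ | $0.0556$ | $F'(y_S)$ | $-0.0743$ |
| $\kappa(-0.134,0.732)$ | $0.2480$ | $F''(1/5)$ | $-0.60$ |

**Proof of (11).** Write $G=G_\delta$ with $\delta=\gamma_H$, and let $u=2y-\delta\in(0,0.3)$. At $y=y_H$ we have $1-u=10(y-\delta)$ and $u=(1+10y)/11$. So Eq. (2) gives $G(y_H)=0$. Differentiating,

$$G'(y)=\ln\frac{1-y}y-\frac{y-\delta}{y(1-y)}+2A(u)-\frac2{1+u},$$

$$G''(y)=\frac8{(1-u)(1+u)^2}-\frac1{y(1-y)}-\frac\delta{y^2}-\frac{1-\delta}{(1-y)^2}.$$

The first term of $G''$ is at most $8$. For $y\le1/6$ this gives $G''\le8-7.2-0.96<0$. For $y\le0.12$ it gives $G''\le8-9.46-2.63-0.96<-5$. Since $-0.027<G'(y_H)<0$, Taylor's formula at $y_H$ proves (11). ∎

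**Proof of (17).** Write $\delta=\gamma_S$. At $y=y_S$ we have $y-\delta=(1-y)/8$, so Eq. (2) gives $F(y_S)=0$. Differentiating,

$$F'(y)=\ln\frac{(1+y)^2}{y(1-y)}-\frac{3+\delta}{1+y}+\frac\delta y,$$

$$F''(y)=\frac2{1+y}+\frac{3+\delta}{(1+y)^2}+\frac1{1-y}-\frac1y-\frac\delta{y^2}.$$

On $(0,1/5]$ we have $F'''\ge25-2-2(3+\delta)>0$. As $F''(1/5)<0$, the function $F$ is concave there. Since $-0.075<F'(y_S)<0$, the tangent at $y_S$ proves (17) for $y\ge0.1$.

Finally, $\delta>0.02469$ gives

$$F(0.1)<0.07531\ln11-0.9\ln\tfrac{11}9=0.180585\ldots-0.180603\ldots<0.$$

Together with $F(y_S)=0$, concavity now gives $F<0$ on $(0,0.1]$. ∎

## B Proof of Theorem 4 for $M=8$

Take $m'=0$ and a subgroup $\{0,k_1,k_2,k_3\}$ not containing $m$. Put $b=y-x$ and $\xi_i=\pi_{k_i}-\pi_{k_i+m}$. The four votes are $-b\pm\xi_1\pm\xi_2\pm\xi_3$, where the product of the three signs is $+1$. Expanding,

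$$\prod_j(1+z_j)-\prod_j(1-z_j)=8\Bigl(b\sum_i\xi_i^2+2\xi_1\xi_2\xi_3-b-b^3\Bigr).\tag{18}$$

This expression has the sign of $L_0-L_m$.

(Lower bound) Give mass $x=(1-b)/5$ to each element of the subgroup, and mass $x+b$ to $m$. The MAP margin is $b$, and the bracket in (18) equals
$$\tfrac2{125}\bigl(1-58b-12b^2-56b^3\bigr).$$
It is positive for $0<b<\gamma_8$ and zero at $b=\gamma_8$.

(Upper bound) Suppose $L_0\ge L_m$ at a margin greater than $\delta=\gamma_8$, and put $v=y-\delta$. Then $\delta<b\le y$ and $|\xi_i|\le v$. Moreover,

$$\sum_i|\xi_i|\le Q(b):=\min\bigl\{3v,\ \max(1-2y+b,0)\bigr\}.$$

By (18) and the inequality of arithmetic and geometric means,

$$\Phi(b):=b+b^3-bv\,Q(b)-\tfrac2{27}Q(b)^3\le0.$$

Regard $\Phi$ as a function on $[\delta,y]$, with $y$ and $v$ fixed. There $Q\le1-y$, $vQ\le\frac14$ and $0\le Q'\le1$. Away from the corners of $Q$,
$$\Phi'(b)\ge1+3b^2-\tfrac14-b-\tfrac29>0.$$
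Hence $\Phi(\delta)<0$.

At $b=\delta$ we have $Q=\min\{3v,\max(1-\delta-2v,0)\}$. Consider $\delta vQ+\frac2{27}Q^3$ as a function of $v$. It increases up to $v_0=(1-\delta)/5$. Beyond $v_0$, as long as $Q>0$, its derivative is $\delta(Q-2v)-\frac49Q^2$. This is negative, because $Q>2v$ would imply $Q>0.39>\frac94\delta$.

The maximum is therefore at $v_0$, where it equals $\delta+\delta^3$ by the computation for the lower bound. Thus $\Phi(\delta)\ge0$, a contradiction. ∎
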